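# Superconvergence of Terminal and Adjoint States in the Tikhonov Regularization of Parabolic Tracking Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a box constrained tracking problem for a semilinear heat equation, with control and observation on the whole space-time cylinder and an optional terminal observation. Near a strong local solution with quadratic growth in the state, the Tikhonov regularized states are known to converge with order $o(\sqrt\nu)$. We prove that, without further hypotheses, the adjoint states converge with order $\nu^{1/2+\alpha}$, where $\alpha>0$ depends only on the space dimension. The same holds for the terminal states if they are observed. No source condition, measure condition, or smoothness of the targets is required. Examples show that $o(\sqrt\nu)$ is optimal for the states in $L^2(Q)$, that the gain can disappear when the distributed observation is removed, and that $\alpha$ cannot exceed $1/6$.

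**Keywords** Optimal control, semilinear parabolic equation, Tikhonov regularization, strong local minimum, superconvergence, weak type estimate

**Mathematics Subject Classification** 49K20, 49K40, 35K58

## 1 Introduction

This paper is concerned with the limit $\nu\searrow0$ in the problem

$$\text{Minimize }\ \frac12\int_Q(y-y_Q)^2\,dxdt+\frac\gamma2\int_\Omega(y(T)-y_T)^2\,dx+\frac\nu2\int_Qu^2\,dxdt,\tag{1.1}$$

where the state $y$ and the control $u$ are coupled by

$$\partial_ty-\Delta y+R(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega,\tag{1.2}$$

and the control is restricted by

$$a\le u\le b\quad\text{a.e. in }Q.\tag{1.3}$$

We work in the setting of Casas and Tröltzsch [6]. The domain $\Omega\subset\mathbb R^N$, $N\ge1$, is bounded and has a Lipschitz boundary $\Gamma$, and $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. The data are real numbers $\gamma\ge0$ and $a<b$, functions $y_0,y_T\in L^\infty(\Omega)$, and $y_Q\in L^p(Q)$, where $p>N/2+1$ and $p\ge2$. The Carathéodory function $R$ is twice differentiable in $y$, $R(\cdot,\cdot,0)\in L^p(Q)$, and $R_y$ is bounded from below. On bounded sets of $y$, the derivatives $R_y$ and $R_{yy}$ are bounded and continuous in $y$, uniformly in $(x,t)$.

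In [6], second order conditions are given under which a stationary control $\bar u$ of the problem with $\nu=0$ is a strong local solution, with quadratic growth of the objective in terms of the state. For the states $\bar y_\nu$ of the nearby regularized solutions, it is deduced in [6, Theorem 14] that

$$\|\bar y_\nu-\bar y\|_{L^2(Q)}+\gamma\|\bar y_\nu(T)-\bar y(T)\|_{L^2(\Omega)}=o(\sqrt\nu).\tag{1.4}$$

The corresponding result for the FitzHugh-Nagumo system is in [5].

We ask whether the two terms in (1.4) have the same worst-case order. The second one is the norm of a trace, so one would not expect it to be the better one. Nevertheless, it is. Assuming only the quadratic growth, we prove in Theorem 2 that

$$\gamma\|\bar y_\nu(T)-\bar y(T)\|_{L^2(\Omega)}+\max_{0\le t\le T}\|\bar\varphi_\nu(t)-\bar\varphi(t)\|_{L^2(\Omega)}\le C\nu^{1/2+\alpha},\tag{1.5}$$

where $\bar\varphi_\nu$ and $\bar\varphi$ are the adjoint states and $\alpha>0$ depends only on $N$. The states also converge with an order above $1/2$ in $H^{-1}(Q)$, and in $L^2$ on the sets where $|\bar\varphi|$ is bounded away from zero.

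Three examples for the linear heat equation delimit this result. In the first, the distributed term in (1.4) is $o(\sqrt\nu)$ and no better, and the controls converge arbitrarily slowly. In the second, the first integral in (1.1) is deleted, and the terminal states then converge with no order above $1/2$. The third shows that $\alpha\le1/6$. Our proof gives a very small $\alpha$, and we do not determine the best value.

Orders above $1/2$ have been obtained before under additional hypotheses on the unknown solution. These are source conditions on $\bar u$, bounds such as $|\{0<|\bar\varphi|<s\}|\le Cs^\kappa$, or growth conditions involving the $L^1$-norm of the control. We refer to [15, 16, 7] for linear equations, to [13] for semilinear elliptic equations, and to [8] for semilinear parabolic equations. In these results a rate for the controls is proved as well, and the adjoint state inherits the order of the state. Without such hypotheses, the best order we know of for the adjoint state is $o(\sqrt\nu)$; see [13, Theorem 3.3]. To our knowledge, (1.5) is new even for $R=0$.

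By the first example, (1.5) cannot be derived from a rate for the controls in $L^2(Q)$. We use instead a duality argument of Aubin-Nitsche type. The constraints enter the dual problem through a potential $V$, about which little is known beyond $0\le V\le1/\nu$, and the product $Vg$ with the dual solution $g$ has to be estimated in $L^1$. For a scalar second order equation, an $L^1$-bound independent of $V$ is classical and rests on the maximum principle [3]. Our dual system is of fourth order in space. For such operators, estimates of $Vg$ are usually proved under regularity assumptions on $V$, as in [10]. In Section 3 we prove a weak type estimate that is uniform over all bounded $V\ge0$. Its form recalls Lin's $W^{2,\varepsilon}$-estimate [12]. Its proof borrows the alternative between thin and thick sets at each scale from Bourgain's work on harmonic measure [2].

## 2 The Control Problem and Its Regularized Solutions

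Let $\mathcal U_{\rm ad}$ be the set of measurable functions satisfying (1.3), and let $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. Equations posed in $Q$ always carry homogeneous Dirichlet conditions on $\Sigma$. We suppress the arguments $(x,t)$ of $R$ and write

$$\|z\|_\gamma^2=\|z\|_{L^2(Q)}^2+\gamma\|z(T)\|_{L^2(\Omega)}^2,\qquad\|\psi\|_X=\max_{0\le t\le T}\|\psi(t)\|_{L^2(\Omega)}+\|\nabla\psi\|_{L^2(Q)}.$$

For $u\in\mathcal U_{\rm ad}$, equation (1.2) has a unique solution $y_u\in W(0,T)\cap L^\infty(Q)$. These states are uniformly bounded, and $u\mapsto y_u$ is continuously differentiable from $L^p(Q)$ to this space [6, Theorems 1 and 2]. We fix $K\ge1$ such that

$$|R_y(y)|\le K,\quad|R_{yy}(y)|\le K\qquad\text{for }|y|\le\sup_{u\in\mathcal U_{\rm ad}}\|y_u\|_{L^\infty(Q)}.$$

The value of (1.1) at $(y_u,u)$ is denoted by $J_\nu(u)$, and $J=J_0$. The adjoint state $\varphi_u$ solves

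$$-\partial_t\varphi_u-\Delta\varphi_u+R_y(y_u)\varphi_u=y_u-y_Q\ \text{ in }Q,\qquad\varphi_u(T)=\gamma(y_u(T)-y_T).\tag{2.1}$$

Every local minimizer $u$ of $J_\nu$ on $\mathcal U_{\rm ad}$ satisfies, almost everywhere,

$$(\varphi_u+\nu u)(k-u)\ge0\quad\forall k\in[a,b];\tag{2.2}$$

see [6, Section 3]. We also recall from [11, Chapter III] and [14] that the solution of $-\partial_t\psi-\Delta\psi+c\psi=f$, $\psi(T)=\psi_T$, obeys

$$\|\psi\|_X\le C\big(\|f\|_{L^2(Q)}+\|\psi_T\|_{L^2(\Omega)}\big),\qquad\|\psi\|_{L^\infty(Q)}\le C\big(\|f\|_{L^p(Q)}+\|\psi_T\|_{L^\infty(\Omega)}\big),\tag{2.3}$$

where $C$ depends on $c$ only through a bound for $\|c\|_{L^\infty(Q)}$. The same holds for forward equations.

Distances in $\mathbb R^{N+1}$ are measured by ${\rm dist}((x,t),(x',t'))=\max\{|x-x'|_\infty,|t-t'|^{1/2}\}$. Let $Q_r$ be the set of $(x,t)\in Q$ such that $r^2<t<T-r^2$ and the Euclidean distance from $x$ to $\Gamma$ exceeds $r$. Since $\Gamma$ is Lipschitz,

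$$|Q\setminus Q_r|\le Cr\quad\forall r>0.\tag{2.4}$$

**Lemma 1** *Let $\bar u\in\mathcal U_{\rm ad}$ have the state $\bar y$ and the adjoint state $\bar\varphi$.*

*(i) The mapping $u\mapsto y_u-\bar y$ is continuous from $\mathcal U_{\rm ad}$, with the weak topology of $L^2(Q)$, to $C(\bar Q)$. On its range, convergence in $L^2(Q)$ implies convergence in $C(\bar Q)$.*

*(ii) There are $\sigma=\sigma(N,p)\in(0,1)$ and $C>0$ such that*

$$|\bar\varphi(x,t)-\bar\varphi(x',t')|\le C\rho^{-\sigma}\,{\rm dist}((x,t),(x',t'))^\sigma\qquad\forall\rho>0,\ (x,t)\in Q_\rho,\ (x',t')\in Q.$$

*Proof* The functions $y_u-\bar y$ solve the heat equation with zero initial and boundary values and uniformly bounded right-hand sides. By [11, Theorem III.10.1] they are bounded in a Hölder space on $\bar Q$, hence relatively compact in $C(\bar Q)$. This gives (i), the limits being identified by passing to the limit in (1.2).

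For (ii), note that $\bar\varphi$ is bounded and $(\partial_t+\Delta)\bar\varphi\in L^p(Q)$. The function $\bar\varphi(x+\rho\,\cdot,t+\rho^2\cdot)$ solves a backward heat equation in $B_1\times(-1,1)$. The $L^p$-norm of its right-hand side is at most $C\rho^{2-(N+2)/p}\le C$. The interior Hölder estimate proves the claim when the distance is at most $\rho/(2N)$. For larger distances the claim follows from boundedness. $\square$

From now on, $\bar u\in\mathcal U_{\rm ad}$ is a *strong local solution with quadratic growth*. This means that, for some $\delta,\varepsilon>0$,

$$J(\bar u)+\frac\delta2\|y_u-\bar y\|_\gamma^2\le J(u)\qquad\forall u\in\mathcal N:=\{u\in\mathcal U_{\rm ad}:\|y_u-\bar y\|_{L^\infty(Q)}\le\varepsilon\}.\tag{2.5}$$

By Lemma 1, $\mathcal N$ is weakly compact and $J_\nu$ attains its minimum there. We call any minimizer $\bar u_\nu$ of $J_\nu$ on $\mathcal N$ a *regularized solution*, and denote its state and adjoint state by $\bar y_\nu$ and $\bar\varphi_\nu$. From $J_\nu(\bar u_\nu)\le J_\nu(\bar u)$ we get, as in [6],

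$$\delta\|\bar y_\nu-\bar y\|_\gamma^2\le\nu\big(\|\bar u\|_{L^2(Q)}^2-\|\bar u_\nu\|_{L^2(Q)}^2\big)\le2\nu\|\bar u\|_{L^2(Q)}\|\bar u_\nu-\bar u\|_{L^2(Q)}.\tag{2.6}$$

Hence $\bar y_\nu\to\bar y$, $\bar u_\nu\rightharpoonup\bar u$, and $\|\bar u_\nu\|_{L^2(Q)}\le\|\bar u\|_{L^2(Q)}$. It follows that $\bar u_\nu\to\bar u$ in $L^2(Q)$, which gives (1.4).

*Remark 1* Let $\eta_v$ be the derivative of $u\mapsto y_u$ at $\bar u$ in the direction $v$. By [6, Theorem 9 and Corollary 4], (2.5) holds if $\bar u$ satisfies (2.2) with $\nu=0$ and $J''(\bar u)v^2$ dominates a positive multiple of $\|\eta_v\|_\gamma^2$ on the extended cone $E_{\bar u}^\tau$ of that paper. For $N\le3$, a smaller cone suffices [4, Theorem 3.1]. If $R$ is affine in $y$, then (2.5) holds at the optimal control with $\delta=1$ and any $\varepsilon$.

*Remark 2* In [6, Theorems 13 and 14], the regularized controls minimize $J_\nu$ on a fixed $L^2(Q)$-ball around $\bar u$ and converge to $\bar u$. For small $\nu$ they belong to $\mathcal N$, while the minimizers on $\mathcal N$ belong to the ball. They are therefore regularized solutions in the above sense.

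## 3 A Weak Type Estimate for a Forward-Backward System

A *cube of side $r$* is a translate $P$ of $(0,r)^N\times(0,r^2)$. Up to a null set, it splits into $n=3^{N+2}$ cubes of side $r/3$. Repeating this $j$ times gives a family $\mathcal D_j(P)$ of $n^j$ cubes, called descendants of $P$. For a square integrable function $g$ we set

$$m(P)=r^{-4}\Big(\frac1{|P|}\int_Pg^2\,dxdt\Big)^{1/2}.$$

In this section, constants depend only on $N$.

**Theorem 1 (Weak type estimate)** *There are $\theta\in(0,1)$ and $C_0>0$, depending only on $N$, with the following property. Let $P_0$ be a cube of side $r_0$, and let $c,d,V\in L^\infty(P_0)$ satisfy $r_0^2|c|\le1$, $\frac12\le d\le\frac32$, and $V\ge0$. If $w,g\in L^2(P_0)$ are distributional solutions of*

$$\partial_tw-\Delta w+cw=-Vg,\qquad-\partial_tg-\Delta g+cg=dw\qquad\text{in }P_0,\tag{3.1}$$

*then*

$$\big|\{(x,t)\in P_0:|Vg|>\lambda\}\big|\le C_0|P_0|\Big(\frac{m(P_0)}\lambda\Big)^\theta\qquad\forall\lambda>0.\tag{3.2}$$

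The proof needs two lemmas. In both, $P=(0,1)^{N+1}$, and $P^*=(\frac13,\frac23)^N\times(\frac49,\frac59)$ is the central cube of $\mathcal D_1(P)$. The space $H^1(P^*)$ refers to all $N+1$ variables.

**Lemma 2** *Under the assumptions of Theorem 1 with $P_0=P$,*

$$\|g\|_{H^1(P^*)}\le C_1\|g\|_{L^2(P)},\qquad\int_{P^*}Vg^2\,dxdt\le C_1\|g\|_{L^2(P)}^2.$$

*Proof* By interior regularity, $w$ and $g$ have one time derivative and two space derivatives in $L^2_{\rm loc}(P)$. Take $\zeta\in C_c^\infty(P)$ with $0\le\zeta\le1$ and $\zeta=1$ on $P^*$. Let $Y$, $W$, $Z$ be the $L^2(P)$-norms of $g$, $\zeta^2w$, $\zeta\nabla g$, respectively.

Testing the second equation with $\zeta^2g$ gives $Z^2\le C(Y^2+WY)$. Testing the first with $\zeta^4g$ and inserting the second, we find

$$\int_P\zeta^4(dw^2+Vg^2)=\int_Pw\big[g(\partial_t+\Delta)\zeta^4+2\nabla\zeta^4\cdot\nabla g\big]\le CW(Y+Z).$$

Thus $W\le C(Y+\sqrt{WY})$, and so $W+Z\le CY$. This bounds $\nabla g$ and $Vg^2$ on $P^*$ as claimed. Moreover, the function

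$$-(\partial_t+\Delta)(\zeta^2g)=\zeta^2(dw-cg)-g(\partial_t+\Delta)\zeta^2-4\zeta\nabla\zeta\cdot\nabla g$$

has $L^2$-norm at most $CY$. By Plancherel's theorem, the same is true of $\partial_t(\zeta^2g)$. $\square$

**Lemma 3** *Let $\ell\ge1$, and let $\mu$ be a measure on $P$ with a bounded density such that*

$$\mu(S)\le(3/2)^j|S|\quad\forall S\in\mathcal D_j(P),\ j\ge1,\qquad\mu(S)\ge|S|/2\quad\forall S\in\mathcal D_\ell(P).$$

*Then, with $C_2$ independent of $\mu$ and $\ell$,*

$$\|g\|_{L^1(P^*)}\le2\int_{P^*}|g|\,d\mu+C_22^{-\ell}\|g\|_{H^1(P^*)}\qquad\forall g\in H^1(P^*).$$

*Proof* For $j\ge1$, let $g_j$ equal the Lebesgue mean of $g$ on each cube of $\mathcal D_j(P)$ contained in $P^*$. All edges of these cubes have length at most $3^{-j}$, so Poincaré's inequality gives $\|g-g_j\|_{L^1(P^*)}\le C3^{-j}\|g\|_{H^1(P^*)}$. Since $g_{j+1}-g_j$ is constant on the cubes of $\mathcal D_{j+1}(P)$,

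$$\int_{P^*}|g_{j+1}-g_j|\,d\mu\le(3/2)^{j+1}\|g_{j+1}-g_j\|_{L^1(P^*)}\le C2^{-j}\|g\|_{H^1(P^*)}.$$

The density of $\mu$ is bounded, so $g_j\to g$ in $L^1(P^*,\mu)$. Summation over $j\ge\ell$ yields $\int_{P^*}|g-g_\ell|\,d\mu\le C2^{-\ell}\|g\|_{H^1(P^*)}$. Finally, $\|g_\ell\|_{L^1(P^*)}\le2\int_{P^*}|g_\ell|\,d\mu$ by the lower bound on $\mu$. The triangle inequality completes the proof. $\square$

*Proof of Theorem 1.* **Step 1: Choice of the constants.** Put $\kappa=81\sqrt n$. For every cube $P\subset P_0$,

$$m(S)\le\kappa^jm(P)\qquad\forall S\in\mathcal D_j(P).\tag{3.3}$$

By Ehrling's lemma, there is $C_3$ such that

$$\|f\|_{L^2(P^*)}\le\frac{\kappa^{-n-1}}{2C_1}\|f\|_{H^1(P^*)}+C_3\|f\|_{L^1(P^*)}\qquad\forall f\in H^1(P^*).\tag{3.4}$$

We fix $\ell\ge1$ with $C_1C_3(2+C_2)2^{-\ell}\le\kappa^{-n-1}/2$, and then $\theta\in(0,1)$ so small that

$$\kappa^\theta\le\tfrac32,\qquad(n^\ell-1)\kappa^{\ell\theta}\le n^\ell-\tfrac12,\qquad(n-1)\kappa^\theta+\kappa^{-n\theta}<n.\tag{3.5}$$

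The last condition can be met because its left-hand side has the value $n$ and the derivative $-\log\kappa$ at $\theta=0$.

**Step 2: An extremal cube.** Let $E=\{|Vg|>\lambda\}$. We may assume $|E|>0$. Write $D(P)=|E\cap P|/|P|$ and

$$F(P)=D(P)/m(P)^\theta,$$

with $F(P)=0$ if $D(P)=0$. On $E$ we have $|g|\ge s:=\lambda/\|V\|_{L^\infty(P_0)}$. For a cube of side $r$ this gives $m(P)\ge sr^{-4}D(P)^{1/2}$, hence $F(P)\le(r^4/s)^\theta$. Therefore $F$ attains a positive maximum on the family consisting of $P_0$ and its descendants. Let $P$ be a maximizer. Every descendant $S$ of $P$ satisfies

$$D(S)\le D(P)\big(m(S)/m(P)\big)^\theta.\tag{3.6}$$

We claim that

$$m(P)>2^{-\ell}\lambda D(P).\tag{3.7}$$

This implies $F(P_0)\le F(P)\le(2^\ell/\lambda)^\theta$, which is (3.2) with $C_0=2^{\ell\theta}$.

**Step 3: Proof of (3.7).** Let $r$ be the side of $P$. We map $P$ onto the unit cube by a parabolic change of variables, and multiply $g,w,c,V$ by $r^{-4},r^{-2},r^2,r^4$, respectively. This preserves the assumptions of the theorem and the values of $Vg$, $m$, and $D$. So we may assume that $P$ is the unit cube, and then $Y:=m(P)=\|g\|_{L^2(P)}$.

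Suppose that $Y\le2^{-\ell}\lambda D(P)$. Let $\mu$ be the normalized Lebesgue measure on $E\cap P$. By (3.3) and (3.6),

$$\mu(S)=|S|\,D(S)/D(P)\le\kappa^{j\theta}|S|\qquad\forall S\in\mathcal D_j(P).$$

For $S\in\mathcal D_\ell(P)$, we apply this bound to the other $n^\ell-1$ cubes of the same generation. With (3.5) we get

$$\mu(S)\ge1-(n^\ell-1)\kappa^{\ell\theta}n^{-\ell}\ge|S|/2.$$

Thus $\mu$ satisfies the assumptions of Lemma 3. Since $\lambda|g|\le Vg^2$ on $E$, Lemma 2 gives

$$\int_{P^*}|g|\,d\mu\le\frac{C_1Y^2}{\lambda D(P)}\le C_12^{-\ell}Y.$$

By Lemmas 2 and 3, $\|g\|_{L^1(P^*)}\le C_1(2+C_2)2^{-\ell}Y$. Now (3.4) and the choice of $\ell$ yield

$$m(P^*)=\kappa\|g\|_{L^2(P^*)}\le\kappa^{-n}m(P).$$

We insert this in (3.6) for $S=P^*$, and use (3.3) for the other cubes of $\mathcal D_1(P)$. The result is

$$nD(P)=\sum_{S\in\mathcal D_1(P)}D(S)\le\big((n-1)\kappa^\theta+\kappa^{-n\theta}\big)D(P),$$

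which contradicts (3.5). $\square$

## 4 Convergence Beyond the Square Root Order

Our main result is the following.

**Theorem 2 (Superconvergence as $\nu\searrow0$)** *There is $\alpha>0$, depending only on $N$, with the following property. Let $\bar u$ satisfy (2.5) and let $\tau>0$. Then there are $C>0$ and $\bar\nu>0$ such that every regularized solution with $0<\nu\le\bar\nu$ satisfies*

$$\gamma\|\bar y_\nu(T)-\bar y(T)\|_{L^2(\Omega)}+\|\bar\varphi_\nu-\bar\varphi\|_X+\|\bar y_\nu-\bar y\|_{L^2(\{|\bar\varphi|\ge\tau\})}\le C\nu^{1/2+\alpha}.\tag{4.1}$$

We first treat a linear system with a coercivity property. The nonconvex problem will be reduced to it afterwards.

### 4.1 The linear system

We call two measurable sets $A,B\subset Q$ *$M$-separated* if, for every $r>0$, no cube of side $r$ contained in $Q_{Mr}$ meets both of them. Observe that a cube of side $r$ that meets $Q_{(M+N)r}$ is contained in $Q_{Mr}$.

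**Proposition 1** *Let $M\ge2$, $0<\nu\le1$, and let $A,B$ be $M$-separated. Assume that $c,d,v\in L^\infty(Q)$ satisfy*

$$|c|\le M,\quad|v|\le M,\quad\tfrac12\le d\le M\ \text{ in }Q,\qquad v=0\ \text{ in }Q\setminus A,\qquad d\le\tfrac32\ \text{ in }Q\setminus B.$$

*Let $z,\psi\in W(0,T)$ solve*

$$\begin{cases}\partial_tz-\Delta z+cz=v\ \text{ in }Q,&z(0)=0,\\-\partial_t\psi-\Delta\psi+c\psi=dz\ \text{ in }Q,&\psi(T)=\gamma z(T),\end{cases}\tag{4.2}$$

*and suppose that*

$$\psi v\le M\nu|v|\quad\text{a.e. in }Q.\tag{4.3}$$

*Then $\|\psi\|_X+\|z\|_{L^2(B)}\le C\nu^{1/2+\alpha}$, where $\alpha=\theta/320$ and $C$ depends only on $M,\Omega,T,\gamma$.*

*Proof* For $f\in L^2(Q)$, let $Sf$ solve the first equation in (4.2) with $f$ in place of $v$. For functions $w,w'\in L^2(Q)$ with terminal values in $L^2(\Omega)$, put

$$\langle w,w'\rangle=\int_Qdww'\,dxdt+\gamma\int_\Omega w(T)w'(T)\,dx,$$

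and let $S^*w$ solve the second equation with $w$ in place of $z$. Integration by parts shows that

$$\int_Qf\,S^*w\,dxdt=\langle Sf,w\rangle.\tag{4.4}$$

In particular, $\langle z,z\rangle=\int_Q\psi v$, and (4.3) gives

$$\|z\|_{L^2(Q)}\le C\nu^{1/2}.\tag{4.5}$$

**Step 1: The potential.** Define $V=|v|/\max\{M\nu,|\psi|\}$. Then $0\le V\le1/\nu$, $V=0$ outside $A$, and

$$|v+V\psi|\le2M\nu V.\tag{4.6}$$

Indeed, where $|\psi|>M\nu$, condition (4.3) forces $\psi v\le0$, so that $v+V\psi=0$. Elsewhere, $|v|=M\nu V$ and $|V\psi|\le M\nu V$.

**Step 2: The dual problem.** Fix $t_0\in[0,T)$ and $\xi\in L^2(\Omega)$ of norm one. Let $w_0$ vanish for $t<t_0$, and let it solve $\partial_tw_0-\Delta w_0+cw_0=0$ for $t>t_0$, with $w_0(t_0)=\xi$ and zero boundary values. Then $\langle w_0,w_0\rangle\le C$ and $\int_\Omega\xi\psi(t_0)\,dx=\langle w_0,z\rangle$.

By (4.4), the bounded operator $S^*S$ is selfadjoint and nonnegative in $L^2(Q)$. Hence there is $f\in L^2(Q)$ with

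$$f+\sqrt V\,S^*S(\sqrt Vf)=\sqrt V\,S^*w_0.$$

Set $q=\sqrt Vf$, $w=w_0-Sq$, and $g=S^*w$. Then $f=\sqrt Vg$ and $q=Vg$. Consequently, $(w,g)$ solves (3.1) in $Q\setminus\{t=t_0\}$. By (4.4),

$$\langle w,w\rangle+\int_QVg^2=\langle w,w\rangle+\langle Sq,w\rangle=\langle w_0,w\rangle.$$

The Cauchy-Schwarz inequality shows that both terms on the left are bounded by $\langle w_0,w_0\rangle$. Together with (2.3) and $V\le1/\nu$, this gives

$$\|g\|_{L^2(Q)}\le C,\qquad\|q\|_{L^2(Q)}\le C\nu^{-1/2}.\tag{4.7}$$

Furthermore, (4.4) and (4.6) yield

$$\int_\Omega\xi\psi(t_0)\,dx=\langle w,Sv\rangle+\langle Sq,z\rangle=\int_Qg\,(v+V\psi)\le2M\nu\|q\|_{L^1(Q)}.\tag{4.8}$$

**Step 3: The $L^1$-norm of $q$.** Let $\lambda\ge1$ and $r=M^{-1}\lambda^{-1/5}$. Take a grid of cubes of side $r$ having $\{t=t_0\}$ as one of its hyperplanes, and keep the cubes contained in $Q_{Mr}$. By (2.4), they cover $Q$ except for a set of measure at most $Cr$.

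If such a cube does not meet $A$, then $q$ vanishes on it. Otherwise it does not meet $B$, and Theorem 1 applies to it. By Hölder's inequality and (4.7),

$$\sum_P|P|\,m(P)^\theta\le|Q|^{1-\theta/2}\big(r^{-4}\|g\|_{L^2(Q)}\big)^\theta\le Cr^{-4\theta}.$$

It follows that

$$|\{|q|>\lambda\}|\le Cr+C(r^4\lambda)^{-\theta}\le C\lambda^{-\theta/5}.$$

We choose $\lambda=\nu^{-1/4}$ and put $\beta=\theta/40$. Then

$$\|q\|_{L^1(Q)}\le\lambda|Q|+|\{|q|>\lambda\}|^{1/2}\|q\|_{L^2(Q)}\le C\nu^{-1/2+\beta}.$$

The constants do not depend on $t_0$ or $\xi$, and $\psi\in C([0,T];L^2(\Omega))$. Therefore (4.8) implies

$$\max_{0\le t\le T}\|\psi(t)\|_{L^2(\Omega)}\le C\nu^{1/2+\beta}.\tag{4.9}$$

Testing the equation for $\psi$ with $\psi$ and using (4.5), we also obtain

$$\|\nabla\psi\|_{L^2(Q)}^2\le\tfrac12\|\psi(T)\|_{L^2(\Omega)}^2+M\|\psi\|_{L^2(Q)}\big(\|\psi\|_{L^2(Q)}+\|z\|_{L^2(Q)}\big)\le C\nu^{1+\beta}.\tag{4.10}$$

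**Step 4: The estimate on $B$.** Let $\chi\in C^\infty(\mathbb R^{N+1})$ be nonnegative. We test the equation for $z$ with $\chi\psi$, insert the equation for $\psi$, and drop the term $\gamma\int_\Omega\chi(T)z(T)^2\ge0$. With (4.3), this gives

$$\int_Q\chi dz^2\le M\nu\int_Q\chi|v|+\int_Qz\big[\psi(\partial_t+\Delta)\chi+2\nabla\chi\cdot\nabla\psi\big].\tag{4.11}$$

This inequality does not use the sign of $d$.

Let $0<r\le1$. By the separation property, $A\cap Q_{(M+N)r}$ has distance at least $r$ from $B$. We mollify the characteristic function of the $r/2$-neighborhood of $B$ at the parabolic scale $r/4$. The resulting function satisfies $0\le\chi\le1$, $\chi=1$ on $B$, $\chi=0$ on $A\cap Q_{(M+N)r}$, and

$$|\nabla\chi|\le Cr^{-1},\qquad|\partial_t\chi|+|\Delta\chi|\le Cr^{-2}.\tag{4.12}$$

By (2.4), $\int_Q\chi|v|\le Cr$. Hence (4.5) and (4.9)–(4.11) lead to

$$\|z\|_{L^2(B)}^2\le C\nu\big(r+r^{-2}\nu^\beta+r^{-1}\nu^{\beta/2}\big).$$

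The choice $r=\nu^{\beta/4}$ proves the assertion with $\alpha=\beta/8$. $\square$

### 4.2 The semilinear problem

The difference of two optimality systems has the form (4.2), but $d$ may be negative where $|\bar\varphi|$ is large. We remove this obstruction by adding a proximal term on that set.

It suffices to prove Theorem 2 for $\tau\le1/(4K)$. Put

$$A=\{|\bar\varphi|\le\tau/2\},\qquad B=\{|\bar\varphi|\ge\tau\},\qquad\Lambda=K\big(\|\bar\varphi\|_{L^\infty(Q)}+\tau\big).$$

By Lemma 1(ii), the oscillation of $\bar\varphi$ on a cube of side $r$ in $Q_{Mr}$ is at most $CM^{-\sigma}$. Thus $A$ and $B$ are $M$-separated for all large $M$.

Given a regularized solution, set $e=\bar y_\nu-\bar y$. For $\mu\in\{0,\nu\}$ and $s\in[0,1]$, define

$$\Phi_\mu(s)=\min_{u\in\mathcal N}\Big\{J_\mu(u)+\frac\Lambda2\|y_u-\bar y-se\|_{L^2(B)}^2\Big\}.\tag{4.13}$$

The minimum exists by Lemma 1(i). Let $u_{\mu,s}$ be any minimizer and $y_{\mu,s}$ its state. The associated adjoint state $\varphi_{\mu,s}$ solves (2.1) for $u=u_{\mu,s}$, with the additional right-hand side $\Lambda\mathbf 1_B(y_{\mu,s}-\bar y-se)$.

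**Lemma 4** *There are $C,\bar\nu>0$ such that, for $0<\nu\le\bar\nu$, all $s\in[0,1]$, and all choices of the minimizers,*

$$\|\varphi_{\nu,s}-\varphi_{0,s}\|_X+\|y_{\nu,s}-y_{0,s}\|_{L^2(B)}\le C\nu^{1/2+\alpha}.$$

*Proof* Inserting $\bar u$ in (4.13) and using (2.6), we get $\Phi_\mu(s)\le J(\bar u)+C\nu$. Hence $\|y_{\mu,s}-\bar y\|_\gamma^2\le C\nu$ by (2.5). By Lemma 1(i), $e$ and $y_{\mu,s}-\bar y$ tend to zero in $C(\bar Q)$ as $\nu\searrow0$, uniformly in all choices. By (2.3), $\varphi_{\mu,s}-\bar\varphi$ tends to zero in $L^\infty(Q)$ in the same way. We choose $\bar\nu\le1$ such that, for $\nu\le\bar\nu$,

$$\|y_{\mu,s}-\bar y\|_{L^\infty(Q)}<\varepsilon,\qquad\|\varphi_{\mu,s}-\bar\varphi\|_{L^\infty(Q)}+\nu\max\{|a|,|b|\}\le\tau/2.\tag{4.14}$$

By the first inequality, $u_{\mu,s}$ is a local minimizer on $\mathcal U_{\rm ad}$ of the functional in (4.13). So, almost everywhere,

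$$(\varphi_{\mu,s}+\mu u_{\mu,s})(k-u_{\mu,s})\ge0\qquad\forall k\in[a,b].\tag{4.15}$$

We abbreviate the indices $(\nu,s)$ and $(0,s)$ by $1$ and $2$, and put $v=u_1-u_2$, $z=y_1-y_2$, $\psi=\varphi_1-\varphi_2$. Taking $k=u_2$ and $k=u_1$ in the two inequalities (4.15) and adding them gives $(\psi+\nu u_1)v\le0$. This implies (4.3) for large $M$. Outside $A$, both $\varphi_1+\nu u_1$ and $\varphi_2$ have the strict sign of $\bar\varphi$, by (4.14). Hence $v=0$ there.

With $c=\int_0^1R_y(y_2+\vartheta z)\,d\vartheta$, we have $|c|\le K$ and $|R_y(y_i)-c|\le K|z|/2$ for $i=1,2$. Therefore

$$R(y_1)-R(y_2)=cz,\qquad R_y(y_1)\varphi_1-R_y(y_2)\varphi_2=c\psi+hz,\tag{4.16}$$

where $h$ is measurable and $|h|\le K(|\varphi_1|+|\varphi_2|)/2\le K(|\bar\varphi|+\tau/2)$. In particular,

$$|h|\le\Lambda\ \text{ in }Q,\qquad|h|\le\tfrac12\ \text{ in }Q\setminus B.\tag{4.17}$$

Thus $(z,\psi)$ solves (4.2) with $d=1+\Lambda\mathbf 1_B-h$. This coefficient lies in $[1,1+2\Lambda]$ on $B$ and in $[\frac12,\frac32]$ elsewhere. Proposition 1 applies, with $M$ independent of $\nu$, $s$, and the minimizers. $\square$

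Lemma 4 shows that $\Phi_0-\Phi_\nu$ has a small Lipschitz constant. We combine this with quadratic growth, following the idea of [1, Proposition 4.32].

*Proof of Theorem 2.* Each $\Phi_\mu$ is a minimum of functions that are uniformly Lipschitz in $s$, so it is Lipschitz. Let $s\in(0,1)$ be a point of differentiability. The functional in (4.13), evaluated at the fixed control $u_{\mu,s}$, is a smooth function of the parameter that touches $\Phi_\mu$ from above at $s$. Hence

$$\Phi_\mu'(s)=-\Lambda\int_B(y_{\mu,s}-\bar y-se)\,e\,dxdt.$$

By Lemma 4,

$$|\Phi_0'(s)-\Phi_\nu'(s)|\le C\nu^{1/2+\alpha}\|e\|_{L^2(B)}\qquad\text{for a.a. }s\in(0,1).$$

We have $\Phi_0(0)=J(\bar u)$. Since $\bar u_\nu$ minimizes $J_\nu$ on $\mathcal N$, we also have $\Phi_\nu(1)=J_\nu(\bar u_\nu)\le\Phi_\nu(0)$. Integration in $s$ therefore gives

$$\Phi_0(1)-J(\bar u)\le(\Phi_0-\Phi_\nu)(1)-(\Phi_0-\Phi_\nu)(0)\le C\nu^{1/2+\alpha}\|e\|_{L^2(B)}.$$

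Put $\hat z=y_{0,1}-\bar y$. By (2.5) and the triangle inequality,

$$\frac\delta2\|\hat z\|_\gamma^2+\frac\Lambda2\|\hat z-e\|_{L^2(B)}^2\le C\nu^{1/2+\alpha}\big(\|\hat z\|_\gamma+\|\hat z-e\|_{L^2(B)}\big).$$

Consequently,

$$\|\hat z\|_\gamma+\|e\|_{L^2(B)}\le C\nu^{1/2+\alpha},\tag{4.18}$$

which bounds the third term in (4.1).

The difference $\varphi_{0,1}-\bar\varphi$ solves a backward equation with the coefficient $R_y(y_{0,1})$, the terminal value $\gamma\hat z(T)$, and the right-hand side

$$\hat z+\Lambda\mathbf 1_B(\hat z-e)-\big(R_y(y_{0,1})-R_y(\bar y)\big)\bar\varphi.$$

By (2.3) and (4.18), $\|\varphi_{0,1}-\bar\varphi\|_X\le C\nu^{1/2+\alpha}$. We may choose $u_{\nu,1}=\bar u_\nu$, and then $\varphi_{\nu,1}=\bar\varphi_\nu$. Lemma 4 with $s=1$ now bounds the second term in (4.1). The first term equals $\|\bar\varphi_\nu(T)-\bar\varphi(T)\|_{L^2(\Omega)}$, so it is bounded by the second. $\square$

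The slow part of the error in the state is oscillatory, in the following sense.

**Corollary 1 (States in a negative norm)** *Let $\bar u$ satisfy (2.5). There is $\alpha'>0$, depending only on $N$ and $p$, such that*

$$\|\bar y_\nu-\bar y\|_{H^{-1}(Q)}\le C\nu^{1/2+\alpha'}$$

*for all regularized solutions with sufficiently small $\nu$.*

*Proof* Fix $\tau=1/(4K)$ and put $v=\bar u_\nu-\bar u$, $\psi=\bar\varphi_\nu-\bar\varphi$. As in (4.16), the pair $(e,\psi)$ solves (4.2) with $d=1-h$, where $h$ satisfies (4.17). From (2.2),

$$|\bar\varphi||v|=\bar\varphi v\le-(\psi+\nu\bar u_\nu)v.$$

So (4.3) holds, and $\int_Q|\bar\varphi||v|\le C\nu^{1/2}$ by Theorem 2.

Let $r=\nu^{\alpha/4}$. Consider the function equal to $|\bar\varphi|$ on $Q_{\sqrt r}$ and to $\|\bar\varphi\|_{L^\infty(Q)}$ on the rest of $\mathbb R^{N+1}$. Let $\chi$ be its mollification at the parabolic scale $r$. Then $0\le\chi\le C$ and (4.12) holds. For small $\nu$, Lemma 1(ii) gives

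$$\chi\ge|\bar\varphi|-Cr^{\sigma/2}\ \text{ in }Q,\qquad\chi\le|\bar\varphi|+Cr^{\sigma/2}\ \text{ in }Q_{2\sqrt r}.$$

By (2.4), it follows that $\int_Q\chi|v|\le C(\nu^{1/2}+r^{\sigma/2})$. Since $d\ge\frac12$ outside $B$, we infer from (4.11), (2.6), and (4.1) that

$$\int_Q|\bar\varphi|e^2\le2\int_Q\chi de^2+C\|e\|_{L^2(B)}^2+C\nu r^{\sigma/2}\le C\nu\big(\nu^{1/2}+r^{\sigma/2}+r^{-2}\nu^\alpha\big)\le C\nu^{1+\alpha\sigma/8}.$$

The adjoint equations give

$$e=-\partial_t\psi-\Delta\psi+R_y(\bar y_\nu)\psi+\big(R_y(\bar y_\nu)-R_y(\bar y)\big)\bar\varphi.$$

Hence $\|e\|_{H^{-1}(Q)}\le C(\|\psi\|_X+\|\bar\varphi e\|_{L^2(Q)})$, and we can take $\alpha'=\alpha\sigma/16$. $\square$

## 5 Limits of the Improvement

In this section $R=0$. The regularized problems are then strictly convex and have unique solutions. The letters $c$ and $C$ denote positive constants.

### 5.1 The distributed error

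Arbitrarily slow convergence is a familiar phenomenon in ill-posed problems [9]. It also occurs under the constraints (1.3), so the two terms in (1.4) do behave differently.

**Theorem 3 (No gain in $L^2(Q)$)** *Let $\Omega=(0,\pi)$, $R=0$, $y_0=0$, $[a,b]=[-1,1]$, and $\gamma\ge0$. For every positive function $\omega$ with $\omega(\nu)\to0$ as $\nu\searrow0$, there are bounded targets $y_Q,y_T$ such that*

$$\limsup_{\nu\searrow0}\frac{\|\bar y_\nu-\bar y\|_{L^2(Q)}}{\sqrt\nu\,\omega(\nu)}=\limsup_{\nu\searrow0}\frac{\|\bar u_\nu-\bar u\|_{L^2(Q)}}{\omega(\nu)}=\infty.$$

*Proof* Norms and scalar products are those of $L^2(Q)$. Choose positive integers $n_1<n_2<\cdots$ with $\omega(n_k^{-4})\le32^{-k}$, and a nonzero $\zeta\in C_c^\infty(0,T)$ with $|\zeta|+|\zeta'|\le1$. The controls

$$f_k=(\zeta+n_k^{-2}\zeta')\sin(n_kx)$$

are mutually orthogonal, satisfy $c\le\|f_k\|\le C$, and have the states $n_k^{-2}\zeta\sin(n_kx)$. Put $\bar u=\sum_{k\ge1}2^{-k}f_k$, $y_Q=y_{\bar u}$, and $y_T=0$. Then $\bar u\in\mathcal U_{\rm ad}$ and $J(\bar u)=0$.

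Fix $k$ and let $\nu=n_k^{-4}$, $v=\bar u_\nu-\bar u$, $z=\bar y_\nu-\bar y$, and $\epsilon_k=\nu^{-1/2}\|z\|$. For $j\le k$,

$$|(f_j,v)|=|((\partial_t+\Delta)f_j,z)|\le C\epsilon_k.\tag{5.1}$$

The control $\tilde u=\sum_{j<k}2^{-j}f_j$ is admissible, $y_{\tilde u}(T)=0$, and $\|y_{\tilde u}-\bar y\|\le C\sqrt\nu$. Thus $J_\nu'(\bar u_\nu)(\tilde u-\bar u_\nu)\ge0$ implies

$$(\bar u_\nu,\bar u_\nu-\tilde u)\le\nu^{-1}(z,y_{\tilde u}-\bar y)\le C\epsilon_k.$$

By orthogonality and (5.1), $|(\tilde u,\bar u_\nu-\tilde u)|=|(\tilde u,v)|\le C\epsilon_k$. Hence $\|\bar u_\nu-\tilde u\|^2\le C\epsilon_k$, and

$$2^{-k}\|f_k\|^2=(f_k,\bar u_\nu-\tilde u)-(f_k,v)\le C(\sqrt{\epsilon_k}+\epsilon_k).$$

It follows that $\epsilon_k\ge c\,4^{-k}$, and $\|v\|\ge c\,16^{-k}$ by (2.6). The choice of $n_k$ gives both assertions. $\square$

### 5.2 Terminal observation alone

Next we delete the distributed observation and consider

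$$\tilde J_\nu(u)=\frac12\|y_u(T)-y_T\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(Q)}^2.$$

Let $\tilde u_\nu$ be its minimizer on $\mathcal U_{\rm ad}$ and $\tilde y_\nu$ the corresponding state.

**Theorem 4 (No gain without distributed observation)** *Let $\Omega=(0,\pi)$, $R=0$, $y_0=0$, and $[a,b]=[-1,1]$. There is a target $y_T$, attained by exactly one control $\bar u\in\mathcal U_{\rm ad}$, such that*

$$\limsup_{\nu\searrow0}\nu^{-1/2-\beta}\|\tilde y_\nu(T)-y_T\|_{L^2(\Omega)}=\infty\qquad\forall\beta>0.$$

*Proof* Let $f(x)=\sin(8^jx)$ on $(2^{-j},2^{1-j})$ for $j\ge1$, and $f=0$ on $(1,\pi)$. With the Dirichlet heat semigroup, put $\phi(t)=e^{(T-t)\Delta}f$. For $t<T$, the function $\phi(t)$ is analytic and not identically zero, so $\phi\ne0$ a.e. Define $\bar u={\rm sign}\,\phi$ and $y_T=y_{\bar u}(T)$. For $u\in\mathcal U_{\rm ad}$,

$$\int_\Omega f\,(y_T-y_u(T))\,dx=\int_Q|\phi|\,|\bar u-u|\,dxdt.$$

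Thus $\bar u$ is the only admissible control attaining $y_T$, and therefore $\tilde u_\nu\rightharpoonup\bar u$.

We now construct variations of $\bar u$ that have almost no effect at time $T$. Take a nonzero $\chi\in C_c^\infty(1,2)$ with $0\le\chi\le1$, and set $\chi_j(x)=\chi(2^jx)$ and $s_j=32^{-j}$. The bounded function $f-\sin(8^j\cdot)$ vanishes within the distance $c2^{-j}$ of the support of $\chi_j$. For $x$ in this support and $s_j<s<2s_j$, the Gaussian bound for the heat kernel gives

$$\big|e^{64^js}\phi(x,T-s)-\sin(8^jx)\big|\le C\exp(2^{j+1}-c\,8^j).\tag{5.2}$$

For large $j$, define $v_j(x,T-s)=\frac12\chi_j(x)e^{64^js}\phi(x,T-s)$ if $s_j<s<2s_j$, and $v_j=0$ otherwise. Then $0\le\bar uv_j\le1$. Hence $\bar u-v_j\in\mathcal U_{\rm ad}$ and

$$\|\bar u\|_{L^2(Q)}^2-\|\bar u-v_j\|_{L^2(Q)}^2\ge\|v_j\|_{L^1(Q)}\ge c\,2^{-6j}.\tag{5.3}$$

Repeated integration by parts shows that the sine coefficients of $\chi_j\sin(8^jx)$ with index at most $8^j/2$ are bounded by $C_k4^{-jk}$, for every $k\in\mathbb N$. For $s>s_j$, the semigroup $e^{s\Delta}$ multiplies the other coefficients by at most $\exp(-2^{j-2})$. Together with (5.2), this yields

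$$\|y_{v_j}(T)\|_{L^2(\Omega)}\le C_k2^{-jk}\qquad\forall k\in\mathbb N.\tag{5.4}$$

Suppose that $\|\tilde y_\nu(T)-y_T\|_{L^2(\Omega)}\le C\nu^{1/2+\beta}$ for all small $\nu$. Put $H(\nu)=\tilde J_\nu(\tilde u_\nu)/\nu$. Using $\tilde u_\nu$ as a competitor for the parameter $\nu/2$, we get $H(\nu/2)\le H(\nu)+C\nu^{2\beta}$. Moreover, $\liminf_{\nu\searrow0}H(\nu)\ge\frac12\|\bar u\|_{L^2(Q)}^2$ by weak convergence. Summing a geometric series, we obtain

$$\tfrac12\|\bar u\|_{L^2(Q)}^2\le H(\nu)+C\nu^{2\beta}\le\nu^{-1}\tilde J_\nu(\bar u-v_j)+C\nu^{2\beta}.$$

For $\nu=2^{-jk}$, the estimates (5.3) and (5.4) turn this into

$$c\,2^{-6j}\le C_k^2\,2^{-jk}+C\,2^{-2\beta jk}.$$

This is false for $k>\max\{6,3/\beta\}$ and large $j$. $\square$

If we restore the distributed observation in this example, with $y_Q=y_{\bar u}$ and $\gamma=1$, the terminal target and the limit control do not change. By Theorem 2, however, the terminal error becomes $O(\nu^{1/2+\alpha})$.

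### 5.3 An upper bound for the exponent

**Theorem 5 (The order is at most $2/3$)** *Let $\Omega$ be the unit ball of $\mathbb R^N$, $R=0$, $[a,b]=[0,1]$, and $\gamma>0$. With $\varrho(x)=1-|x|^2$, let*

$$y_0=\frac{\varrho}{2N},\qquad y_Q=y_0-\Delta(\varrho^3),\qquad y_T=y_0+\frac{\varrho^3}\gamma.$$

*Then $\|\bar y_\nu(T)-\bar y(T)\|_{L^2(\Omega)}\ge c\,\nu^{2/3}$ for all small $\nu>0$.*

*Proof* The control $\bar u=1$ has the state $\bar y=y_0$ and the adjoint state $\bar\varphi=-\varrho^3$. It satisfies (2.2) with $\nu=0$, so it is optimal by convexity. For $0\le v\le1$, let $\eta_v$ solve the heat equation with right-hand side $v$ and zero data. Then

$$J_\nu(1-v)-J_\nu(1)=\int_Q\Big(\varrho^3v-\nu v+\frac\nu2v^2\Big)\,dxdt+\frac12\|\eta_v\|_\gamma^2.\tag{5.5}$$

Take $v=\mathbf 1_{\{\varrho<h\}}$ with small $h>0$, and let $Z\in H_0^1(\Omega)$ be the radial solution of $-\Delta Z=v$. Its gradient vanishes on $\{\varrho>h\}$ and is bounded by $Ch$ elsewhere. By the comparison principle, $0\le\eta_v\le Z\le Ch^2$. So (5.5) is at most $Ch^4-c\nu h$. If $h$ is a small multiple of $\nu^{1/3}$, this is at most $-c\nu^{4/3}$.

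For $v_\nu=1-\bar u_\nu$, formula (5.5) therefore implies $\int_Qv_\nu\ge c\nu^{1/3}$. Since $\int_Q\varrho v_\nu\ge s(\int_Qv_\nu-Cs)$ for every $s>0$, we get $\int_Q\varrho v_\nu\ge c\nu^{2/3}$. Let $\lambda_1$ be the first Dirichlet eigenvalue of $-\Delta$, with eigenfunction $\phi_1\ge c\varrho$. Then

$$\int_\Omega(\bar y(T)-\bar y_\nu(T))\phi_1\,dx=\int_Qe^{-\lambda_1(T-t)}\phi_1v_\nu\,dxdt\ge c\nu^{2/3}.\qquad\square$$

By Theorems 2 and 5, the supremum of the exponents $\alpha$ admissible in (1.5) lies in $(0,1/6]$ in every dimension. We do not know its value, nor whether it depends on $N$.
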